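# Multivariate versus Dimension-reduced Wavelet-based Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dechevsky and Tangrand have proposed to reduce *wavelet-based neural networks* (WBNNs) in many variables to WBNNs in one or two variables without loss of efficiency. We determine how far this is possible in the uniform norm. Consider any Lipschitz encoder and decoder, linear or not, which reduce a network of width $N$ from $n$ to $m<n$ variables and preserve Besov regularity in $L_p$, $1<p\le\infty$, up to order $s$. The least possible distortion of the uniform norm has order $1$ for $s<1/p$, order $\log N$ for $1/p\le s<1$, and order $\log^2N$ for $s\ge1$. Theorem 1 (Section 2) gives the lower bounds. Theorem 2 is a consequence for Banach space theory: no isomorphism between spaces of continuous functions on cubes of different dimension carries a Hölder class onto a Hölder class. Theorem 3 (Section 3) gives matching upper bounds, attained by the three model examples of Section 4. The proofs are in Section 5, and Section 6 discusses the scope of the results.

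## 1 Introduction

This paper determines how much accuracy must be lost when a WBNN in $n$ variables is replaced by one in $m<n$ variables.

A WBNN of width $N$, as introduced in [DT–2022], has one neuron for each of the first $N$ wavelet coefficients of a function. Theorem 5 of that paper concerns the optimality, in the univariate spaces $B^\sigma_{22}$, of retaining the largest normalized coefficients. Its Section 8 announces a reduction of high-dimensional WBNNs to one or two dimensions which keeps all of their efficiency, with reference to the index mappings of [DBG–2012]. In Besov norms such a reduction exists (Example 1 below). Geometric tolerances, however, are measured in the uniform norm, which is not determined by the moduli of the wavelet coefficients. We ask whether this norm can be preserved as well, with constants independent of the sample size, as the principle of equivalent metrics [DT–2022, (1)] requires.

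The classical theory suggests a positive answer. By Milutin's theorem [M–1966], the spaces $C([0,1]^d)$ are all isomorphic. By Ciesielski's theorem [C–1960] and its multivariate extensions, so are the Hölder spaces. These results treat one norm at a time. Henkin [H–1967] distinguished the segment from the square by means of spaces of continuously differentiable functions, but in our problem no single space detects the dimension. The thresholds $1/p$ and $1$ which we find are familiar for the Haar basis and for shifted Haar frames [GSU–2022]. Here they are shown to constrain every reduction. We know of no earlier lower bound for general reductions which grows with $N$.

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix $1\le m<n$, $1<p\le\infty$, $s>0$ and $0<s_0<1$, and let $p'$ be the conjugate exponent. Take periodized tensor-product Daubechies wavelets of class $C^r$, with an integer $r>\max(s,n)$. Enumerate them by increasing level as $\psi_1=1,\psi_2,\dots$.

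An index $k>1$ has a dyadic cube with corner $y_k$ and side $\rho_k$, where $\rho_k^d\asymp1/k$. For a compactly supported function $g$ on $\mathbb R^d$, let $g_k$ be the periodization of $g((\cdot-y_k)/\rho_k)$. We normalize $\psi_k$ to be of this form, with $g$ a mother wavelet. Write $f=\sum c_k(f)\psi_k$. Then [M–1992]

$$\|f\|_{t,p}:=\big\|\big(k^{t-1/p}c_k(f)\big)_k\big\|_{\ell_p}\asymp\|f\|_{B^{dt}_{pp}(\mathbb T^d)},\qquad |dt|<r. \tag{1}$$

Let $V_N^d$ be the span of $\psi_1,\dots,\psi_N$. The orthogonal projections $P_N$ onto $V^d_N$ are contractions in (1) and are uniformly bounded in $L_\infty$. The parameter $t$ corresponds to the approximation rate $N^{-t}$, so an efficient reduction has to preserve it.

**Definition.** Put $t_0=-s_0/n$ and $t_1=s/n$. A *$K$-reduction of width $N$* is a pair of maps
$$E:V_N^n\to V_M^m,\qquad D:V_M^m\to V_N^n,\qquad D\circ E=\mathrm{id},$$
both $K$-Lipschitz with respect to $\|\cdot\|_{t,p}$ for $t=t_0$ and for $t=t_1$. Their Lipschitz constants in the uniform norm are denoted by $\operatorname{Lip}E$ and $\operatorname{Lip}D$.

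The width $M$ is unrestricted, and the maps may be nonlinear and may depend on $N$. The negative index, which may be arbitrarily close to zero, reflects the use of WBNNs for learning distributions. For $p=2$ and an $L_2$-orthogonal bijection, bounds at a negative index follow by duality from those at $t_1$.

## 2 Two new results about reduction of dimension

**Theorem 1.** *For every $K$ there are $c>0$ and $N_0$ such that every $K$-reduction of width $N\ge N_0$, whatever $M$, satisfies*

(i) $\operatorname{Lip}E\ge c$;

(ii) $\operatorname{Lip}D\ge c\log N$, *if* $s\ge1/p$;

(iii) $\operatorname{Lip}E\ge c\log N$, *if* $s\ge1$.

Thus, once $s\ge1/p$, decoding amplifies some uniform errors by a factor proportional to the wavelet depth. The same proof shows that Milutin's theorem is incompatible with Hölder regularity.

**Theorem 2.** *Let $m\ne n$ and $\sigma,\sigma'>0$. No Banach space isomorphism of $C([0,1]^n)$ onto $C([0,1]^m)$ maps $B^\sigma_{\infty\infty}([0,1]^n)$ onto $B^{\sigma'}_{\infty\infty}([0,1]^m)$.*

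## 3 Best reductions of WBNNs

Each bound in Theorem 1 is attained, and the bounds are attained simultaneously.

**Theorem 3.** *Let $s_0$ be sufficiently small. There are $K$ and $C$ such that for every $N\ge2$ there is a linear $K$-reduction of width $N$, with $M\le CN$, for which*

(i) $\operatorname{Lip}E\le C$ *and* $\operatorname{Lip}D\le C$, *if* $s<1/p$;

(ii) $\operatorname{Lip}E\le C$ *and* $\operatorname{Lip}D\le C\log N$, *if* $1/p\le s<1$;

(iii) $\operatorname{Lip}E\le C\log N$ *and* $\operatorname{Lip}D\le C\log N$, *if* $s\ge1$.

**Corollary 1.** *For $s_0$ sufficiently small and $K$ sufficiently large, the infimum over all $K$-reductions of width $N$ satisfies, as $N\to\infty$,*

$$\inf\,(\operatorname{Lip}E\cdot\operatorname{Lip}D)\asymp\begin{cases}1,&0<s<1/p,\\ \log N,&1/p\le s<1,\\ \log^2N,&s\ge1.\end{cases}$$

In the Hilbert scale of [DT–2022, Theorem 5], a reduction without loss in the uniform norm therefore exists exactly when $s<1/2$.

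## 4 Representative model examples

*Example 1. Index mapping.* Send the $k$-th wavelet in $n$ variables to the $k$-th wavelet in $m$ variables. This is an isometry for all the norms (1).

*Example 2. Regrouping of digits.* Rearrange each block of $n$ binary digits of the $m$ coordinates into a block of $m$ digits of $n$ coordinates. Up to null sets this gives a measure-preserving bijection $\zeta:\mathbb T^m\to\mathbb T^n$, which maps dyadic cubes of side $2^{-nj}$ onto dyadic cubes of side $2^{-mj}$. Encode $f$ by $f\circ\zeta$.

*Example 3. Shifted space-filling surfaces.* We adapt the space-filling surfaces of [BP–2026], which rest on [S–1998]; see also [S–2026]. The idea of projecting a product of self-similar curves comes from those works. We give details because we need preservation of measure and exact self-similarity.

Put $d=n-m+1$. The *star* in $\mathbb R^d$ consists of the edges $[0,\epsilon]$, $\epsilon\in\{\pm1\}^d$, each regarded as two opposite arcs. Let
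$$A=\{u\epsilon:\ u=1,3,\dots,2^m-1,\ \epsilon\in\{\pm1\}^d\},\qquad |A|=2^n .$$
Centre a copy of the star, scaled by $2^{-m}$, at each point of $2^{-m}A$. Every edge passes through $2^{m-1}$ of these centres.

Replace each arc by a path which follows it and, at each centre, makes round trips along half of the $2^d-2$ side edges. The opposite arc uses the other half. Each such path has $2^n$ small arcs, and together the paths use every small arc once.

Start from a closed path using all $2^{d+1}$ arcs of the star, iterate the substitution, and parametrize at constant speed. The paths converge uniformly to a curve $\Gamma:\mathbb T\to[-1,1]^d$. Writing points of $\mathbb R^d$ as $(u,c)\in\mathbb R\times\mathbb R^{n-m}$, define

$$\Pi\big((u_j,c_j)_{j=1}^m\big)=\tfrac12\Big(u_1,\dots,u_m,\sum_{j=1}^m2^{j-1}c_j\Big),$$

$$H(y)=\Pi\big(\Gamma(y_1),\dots,\Gamma(y_m)\big)-\frac{(1,\dots,1)}{2(2^m-1)}\pmod{\mathbb Z^n}.$$

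Encode $f$ by the functions $f(H(\cdot)+z)$, where $z\in Q^{-1}\mathbb Z^n/\mathbb Z^n$ and $Q$ is a fixed large odd integer. The shifts are a version of the well-known one-third trick for dyadic grids.

## 5 Proofs

The lower bounds follow the general scheme of quantitative differentiation (compare [CKN–2011]). A quantity which is summable over the scales is small at some scale, and there the object is nearly rigid. In our case the quantity measures how far a measure is from a single atom.

**Lemma 1.** *Let $g,g'$ be continuous functions on $\mathbb R^a$ with disjoint compact supports. For every finite signed measure $\lambda$ on $\mathbb T^a$,*
$$\sum_{k>1}\min\big(1,|\lambda(g_k)|,|\lambda(g'_k)|\big)^2\le C(g,g')\,\|\lambda\|.$$

*Proof.* We may assume $|g|,|g'|\le1$. Let the supports $Y,Y'$ lie in $B(0,R)$, at distance $\delta>0$ from each other. Each term is at most $C\|\lambda\|$, so finitely many coarse levels can be ignored. It suffices to show that the minimum exceeds $\eta$ for at most $C\|\lambda\|/\eta$ indices, and then to integrate against $2\eta\,d\eta$ over $(0,1)$.

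Fix a power of two $\Lambda$ with $\Lambda>2R+\delta$ and $\Lambda\delta>2(R+\delta)$. Split the indices in question into boundedly many classes. Within a class, two cubes are to have either sides in ratio at least $\Lambda$, or the same side $\rho$ and corners at least $\Lambda\rho$ apart.

Go through one class in order of decreasing side. We maintain a family of sets of $|\lambda|$-measure greater than $\eta$. Each set has a scale, and any two are separated by at least $\delta$ times the smaller scale. At the index $k$, add $y_k+\rho_kY$ and $y_k+\rho_kY'$, with scale $\rho_k$, and delete the old sets which meet $B(y_k,(R+\delta)\rho_k)$.

By the choice of $\Lambda$, no old set of scale $\rho_k$ is deleted, and at most one of larger scale. The family therefore grows at every step. Its members are disjoint, so the class has at most $\|\lambda\|/\eta$ elements. ∎

### Proof of Theorem 1

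Constants may depend on $K$ and the fixed parameters, but not on $N$ or $M$.

**Step 1: we may assume that $E$ and $D$ are linear.** This is the averaging argument of [L–1964]. By Rademacher's theorem, $E$ has a derivative $E'$ at some $f_0$. Along a sequence $h\to0$, the maps $g\mapsto(D(E(f_0)+hg)-f_0)/h$ converge locally uniformly to a map $D_0$ with $D_0\circ E'=\mathrm{id}$.

Let $D_\eta$ be a mollification of $D_0$. Average its derivative at $E'f$ over $f$ in the unit coefficient cube, obtaining a linear map $D'_\eta$. Since $D_\eta\circ E'\to\mathrm{id}$ uniformly, integration of partial derivatives gives $D'_\eta E'\to\mathrm{id}$. Any limit point of $D'_\eta$ is thus a linear left inverse of $E'$. None of these operations increases a Lipschitz constant in any of the norms.

Part (i) follows at once. Since $t_0<0$,
$$1=\|\psi_1\|_{t_0,p}\le K\|E\psi_1\|_{t_0,p}\le C\|E\psi_1\|_\infty .$$

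**Step 2: matrix entries near the diagonal.** For $T\in\{D,E\}$ put $T_{ik}=c_i(T\psi_k)$. For $t=t_0,t_1$ the matrix $T_{ik}(i/k)^{t-1/p}$ has norm at most $K$ on $\ell_p$. Its columns are therefore bounded by $K$ in $\ell_p$, and its rows in $\ell_{p'}$. By $DE=\mathrm{id}$ and Hölder's inequality, for $i\le N$,
$$\sum_kD_{ik}E_{ki}=1,\qquad \sum_k|D_{ik}E_{ki}|\,(k/i)^{\pm(t_1-t_0)}\le K^2 .$$
Hence, for a large constant $L$, the terms with $1/L\le k/i\le L$ contribute at least $1/2$ to the first sum.

On this band, for $\sqrt N\le i\le N$, put $\mu_{ik}=\min(|D_{ik}|,|E_{ki}|)$. Elsewhere put $\mu_{ik}=0$. Let $q=\min(p,p')\le2$. Both the rows and the columns of $\mu$ are bounded in $\ell_q$.

On the band, either the rows or the columns of $D$ and $E$ are bounded in $\ell_2$, so $\sum(D_{ik}^2+E_{ki}^2)/i\le C\log N$ there. Since $|D_{ik}E_{ki}|\le\mu_{ik}(D_{ik}^2+E_{ki}^2)^{1/2}$, the Cauchy–Schwarz inequality gives $\sum\mu_{ik}^2/i\ge c\log N$.

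We now treat two cases together.

- *Case D*, for part (ii). Let $T=DP_M$ and $(a,b)=(m,n)$. Let $\beta=1/p$ if $p<\infty$, and $\beta=\min(s,1/2)$ if $p=\infty$.
- *Case E*, for part (iii). Let $T=EP_N$, $(a,b)=(n,m)$ and $\beta=m/n$, and transpose $\mu$.

Thus $T:C(\mathbb T^a)\to C(\mathbb T^b)$. Let $\|T\|$ be its norm. Put $\alpha=\beta a/b$, so that $\alpha<\beta$ in Case D and $\alpha=1$ in Case E.

From now on, sums over $(i,k)$ run over the pairs with $\mu_{ik}>0$. For these pairs $i\asymp k$ and $c\sqrt N\le i\le CN$, and

$$\mu_{ik}\le|T_{ik}|\le C,\qquad\sum_k\mu_{ik}^q\le C,\qquad\sum_{i,k}\frac{\mu_{ik}^2}{i}\ge c\log N. \tag{2}$$

Real interpolation of Besov spaces with fixed $p$ [BL–1976, Theorem 6.4.5], together with $B^0_{p1}\hookrightarrow L_p\hookrightarrow B^0_{p\infty}$, gives

$$\|Tg\|_{B^\beta_{pp}}\le C\|g\|_{B^\alpha_{pp}},\qquad\|Tg\|_p\le C\|g\|_{B^0_{p1}},\qquad\|Tg\|_{B^0_{p\infty}}\le C\|g\|_p. \tag{3}$$

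Suppose the assertion is false. Then there is a sequence of such operators with $N\to\infty$ and $\varepsilon:=(1+\|T\|)/\log N\to0$.

**Step 3: four local quantities.** Let $x_i$ and $\delta_i$ be the corner and side of the output cube with index $i$, so that $\delta_i^b\asymp\rho_k^a$. Fix an open ball $X\subset\mathbb R^b$ containing the supports of the mother wavelets. For functions on $X$ put
$$[u]^p=\iint_{X\times X}\frac{|u(x)-u(x')|^p}{|x-x'|^{b+\beta p}}\,dx\,dx',$$
with the $\beta$-Hölder seminorm when $p=\infty$. Define
$$S_{ik}g(x)=(Tg_k)(x_i+\delta_ix),\qquad x\in X .$$
If $\psi$ and $\tilde\psi$ are the mother wavelets of $k$ and $i$, then $T_{ik}=\int_X(S_{ik}\psi)\tilde\psi$.

For smooth $g$ supported in a fixed ball we have the dilation estimates
$$\|g_k\|_{B^\alpha_{pp}}\le C\rho_k^{a/p-\alpha}\|g\|_{B^\alpha_{pp}},\qquad\|g_k\|_{B^0_{p1}}\le C\rho_k^{a/p}\|g\|_{C^{1/4}} .$$
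The first follows by rescaling differences. For the second, the level-$j$ part of $g_k$ has $L_p$-norm at most $C\rho_k^{a/p}\min\big((2^j\rho_k)^{a/p'},(2^j\rho_k)^{-1/4}\big)\|g\|_{C^{1/4}}$, which is summable in $j$.

For fixed $k$ the sets $x_i+\delta_iX$ have bounded overlap. So (3) gives

$$\big\|([S_{ik}g])_i\big\|_{\ell_p}\le C\|g\|_{B^\alpha_{pp}},\qquad\big\|(\|S_{ik}g\|_{L_p(X)})_i\big\|_{\ell_p}\le C\|g\|_{C^{1/4}}. \tag{4}$$

Choose $R\ge3$ so that the $a$-variate mother wavelets are supported in $[2-R,R-2]^a$. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $[-R,R]^a$ and equal to $1$ on $[1-R,R-1]^a$. For $l\ge0$ and $\xi\in\mathbb Z^a$ put
$$\chi^l(y)=\chi(2^{-l}y),\qquad e^l_\xi(y)=\chi^l(y)\exp\big(\sqrt{-1}\,\xi\cdot y/(2^lR)\big),\qquad\langle\xi\rangle=1+|\xi| .$$
Let $\mathbb T_l$ be the torus of period $2^{l+1}\pi R$ in each variable.

*(a) Smoothness.* Put $\alpha'=\alpha n/m>\alpha$. Let $F^l_{ik}$ be the $\ell_p$-norm, over $\xi$, of
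$$\langle\xi\rangle^{-a/p}\Big(\langle\xi\rangle^{-1/2}\|S_{ik}e^l_\xi\|_{L_p(X)}+\langle\xi\rangle^{-\alpha'}[S_{ik}e^l_\xi]\Big).$$
For $g=e^l_\xi$, the right-hand sides in (4) are at most $C_l\langle\xi\rangle^\alpha$ and $C_l\langle\xi\rangle^{1/4}$. Hence $\|(F^l_{ik})_i\|_{\ell_p}\le C_l$.

*(b) Absolute continuity.* For $p<\infty$, let $G_{ik}$ be the supremum of $|\int_X(S_{ik}g)\tilde\psi|$ over continuous $g$ supported in $[-R,R]^a$ with $\|g\|_p\le1$. By the last inequality in (3), the functional $g\mapsto c_i(Tg)$ is represented by a function $\phi_i$ with $\|\phi_i\|_{p'}\le Ci^{1/p}$. We have $G_{ik}\le C\rho_k^{a/p}\|\phi_i\|_{L_{p'}(y_k+\rho_k[-R,R]^a)}$, so $\sum_kG_{ik}^{p'}\le C$. For $p=\infty$ put $G_{ik}=0$.

*(c) Splitting.* On each $\mathbb T_l$ fix a countable set of smooth functions which contains a dense subset of $C_c^\infty(B)$ for every ball $B$ of a countable base. Enumerate as $(g^j,\tilde g^j)$ all pairs $(\chi^l\theta,\chi^l\tilde\theta)$, over all $l$, in which $\theta,\tilde\theta$ belong to this set and have disjoint supports. Put
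$$\Sigma^j_{ik}=\int_X\min\big(1,|S_{ik}g^j|,|S_{ik}\tilde g^j|\big)^2dx .$$
For each $x\in\mathbb T^b$, the functional $g\mapsto Tg(x)$ is a measure of norm at most $\|T\|$. Apply Lemma 1 and integrate over $x$. This gives
$$\sum_{i,k}\Sigma^j_{ik}/i\le C_j\|T\|\le C_j\,\varepsilon\log N .$$

*(d) Coarse cut-offs.* Suppose $2^l\rho_k\le1$. The *$l$-block* $\mathcal B$ of $k$ consists of the indices of the same level whose cubes have the same dyadic ancestor of side $2^l\rho_k$. Write the corner of this ancestor as $y_k-\rho_k\kappa$, where $\kappa\in\{0,\dots,2^l-1\}^a$. Put
$$U^l_{ik}=\big[S_{ik}\big(\chi^l(\cdot+\kappa)\big)\big],\qquad\nu^l_{ik}=\Big(\sum_{k'\in\mathcal B}\mu_{ik'}^2\Big)^{1/2}.$$
If $2^l\rho_k>1$, put $U^l_{ik}=0$ and $\nu^l_{ik}=1$.

The function to which $T$ is applied here is $\chi$ placed on the ancestor cube. So both quantities depend only on $i$ and $\mathcal B$, and the argument for (4) gives $\|(U^l_{i\mathcal B})_i\|_{\ell_p}\le C2^{l(a/p-\alpha)}$, with $C$ independent of $l$.

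A level contains $(2^l\rho_k)^{-a}$ blocks. Also $\sum_{\mathcal B}(\nu^l_{i\mathcal B})^{p'}\le C$ by (2), since $q\le\min(2,p')$. Hölder's inequality now gives
$$\sum_{i,k}\frac{\mu_{ik}^2}{i}\,\frac{U^l_{ik}}{\nu^l_{ik}}=\sum_{i,\mathcal B}\frac{\nu^l_{i\mathcal B}U^l_{i\mathcal B}}{i}\le C2^{-l\alpha}\log N .$$

**Step 4: choice of one entry.** Choose numbers $\eta_l>0$, independent of $N$, which decrease fast enough. Put $\Psi_{ik}=\mu_{ik}^q$ if $p\ne2$, and $\Psi_{ik}=G_{ik}^2+\sum_l\eta_l(F^l_{ik})^2$ if $p=2$. Let
$$\Phi_{ik}=\Psi_{ik}+\varepsilon^{-1}\sum_j\eta_j\Sigma^j_{ik}+\mu_{ik}^2\sum_l2^{l\alpha/2}\,U^l_{ik}/\nu^l_{ik}.$$
By (2) and Step 3, $\sum\Phi_{ik}/i\le C\log N$. By the last inequality in (2), some pair satisfies $\Phi_{ik}\le C\mu_{ik}^2$. When $p\ne2$ we have $q<2$, so this forces $|T_{ik}|\ge\mu_{ik}\ge c$. For every $p$, the chosen pair therefore satisfies

$$F^l_{ik}\le C_l|T_{ik}|,\quad G_{ik}\le C|T_{ik}|,\quad\Sigma^j_{ik}\le C_j\varepsilon T_{ik}^2,\quad U^l_{ik}\le C2^{-l\alpha/2}\nu^l_{ik}. \tag{5}$$

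Put $S_N=S_{ik}/T_{ik}$, and note that $\rho_k\to0$. Pass to a subsequence along which $\psi$ and $\tilde\psi$ are fixed and, for each $l$, the offset $\kappa$ is eventually a constant $\kappa_l$.

**Step 5: the limit is a weighted composition.** Sets bounded in $\|\cdot\|_{L_p(X)}+[\,\cdot\,]$ are precompact in $L_p(X)$. By (5) and a diagonal argument, we may assume that $S_Ne^l_\xi\to u^l_\xi$ in $L_p(X)$ for all $l$ and $\xi$. The weighted bounds expressed by $F^l$ pass to the limit, by Fatou's lemma.

Let $\theta\in C^r(\mathbb T_l)$. Since $r\ge a+1$, its Fourier coefficients satisfy $(\langle\xi\rangle^{a/p+1/2}\hat\theta(\xi))_\xi\in\ell_{p'}$. By Hölder's inequality, $S_N(\chi^l\theta)$ converges in $L_p(X)$ to the function
$$x\mapsto\Lambda^l_x(\theta):=\sum_\xi\hat\theta(\xi)u^l_\xi(x).$$
In particular $Sg:=\lim S_Ng$ exists for every $g\in C^r_c(\mathbb R^a)$, and $[Sg]<\infty$ if $g$ is smooth. Moreover, for almost every $x$,

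$$\big(\langle\xi\rangle^{-a/p-1/2}u^l_\xi(x)\big)_\xi\in\ell_p, \tag{6}$$

so $\Lambda^l_x$ is a distribution on $\mathbb T_l$.

Since $\varepsilon\to0$ and $|T_{ik}|\le C$, the third bound in (5) gives $Sg^j\cdot S\tilde g^j=0$ almost everywhere, for every $j$. Thus, for almost every $x$, the support of $\Lambda^l_x$ has at most one point. Consequently $u^l_\xi(x)$ is a polynomial in $\xi$ times a unimodular exponential.

A nonconstant polynomial has modulus at least $c|\xi|$ for large $\xi$ in an open cone, which contradicts (6). So $\Lambda^l_x$ is a multiple of a Dirac mass. Testing on a countable dense set of functions shows that these masses are consistent on the cubes $2^l(1-R,R-1)^a$. We obtain measurable maps $w:X\to\mathbb R$ and $\gamma:X\to\mathbb R^a$ such that

$$Sg=w\cdot(g\circ\gamma)\quad(g\in C^r_c),\qquad\int_Xw\,\psi(\gamma)\,\tilde\psi\,dx=1. \tag{7}$$

**Step 6: the weight is constant.** Put $v_l=w\,\chi^l(\gamma+\kappa_l)$. The function $\chi^l(\cdot+\kappa_l)$ equals $1$ on the supports of all the rescaled wavelets of the $l$-block, and these supports have bounded overlap. Hence $v_l\ne0$, and (7) gives
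$$\limsup_N\frac{\nu^l_{ik}}{|T_{ik}|}\le\lim_N\sum_{k'\in\mathcal B}\frac{|T_{ik'}|}{|T_{ik}|}\le C\|v_l\|_{L_1(X)} .$$
Let $\bar v_l$ be the mean of $v_l$ on $X$. The last bound in (5) yields
$$\|v_l-\bar v_l\|_{L_1(X)}\le C[v_l]\le C2^{-l\alpha/2}\|v_l\|_{L_1(X)} .$$
So $v_l/\bar v_l\to1$ in $L_1(X)$, and almost everywhere along a subsequence. For each $x$ we have $v_l(x)=w(x)$ for all large $l$. Therefore $w$ is almost everywhere equal to a nonzero constant.

Since $\int\tilde\psi=0$, it follows from (7) that **$\psi\circ\gamma$ is not constant**.

**Step 7: no such $\gamma$ exists.**

*Case D, $p<\infty$.* Here $\alpha'=\beta=1/p$, so $\sum_\xi\langle\xi\rangle^{-a-1}[e^0_\xi\circ\gamma]^p<\infty$. Whenever $\chi(y)=1$,
$$\sum_\xi\langle\xi\rangle^{-a-1}|e^0_\xi(y)-e^0_\xi(y')|^p\ge c\min(1,|y-y'|).$$
If $\chi(y')=0$, the term $\xi=0$ suffices. Otherwise put $h=|y-y'|$. There are at least $ch^{-a}$ frequencies $|\xi|\le C/h$ for which the difference has modulus at least $c$, and the inequality follows.

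As $\psi$ is Lipschitz and is supported where $\chi=1$, we conclude that
$$\iint_{X\times X}\frac{|\psi(\gamma(x))-\psi(\gamma(x'))|}{|x-x'|^{b+1}}\,dx\,dx'<\infty .$$
A measurable function on a connected open subset of $\mathbb R^b$ for which this integral is finite is constant [B–2002]. This contradicts Step 6.

*Case E, $p<\infty$.* Here $\beta=b/a$. The map $\hat\gamma=\chi(\gamma)\gamma$ satisfies $[\hat\gamma]<\infty$. Consider the cubes of a grid of side $h$ which lie in $X$. On their union, the $L_p$-distance from $\hat\gamma$ to its cube averages is $o(h^{b/a})$, because only pairs with $|x-x'|\le h\sqrt b$ enter the estimate by the double integral.

Fix $\eta>0$. For small $h$, outside a set of measure $\eta$, the values of $\hat\gamma$ then lie in $O(h^{-b})$ balls of radius $\eta h^{b/a}$. These balls have total volume $O(\eta^a)$. So the image of Lebesgue measure under $\hat\gamma$ is singular.

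Let $\lambda$ be the image under $\gamma$ of $w\psi(\gamma)\tilde\psi\,dx$. It is singular, since $\gamma=\hat\gamma$ where $\psi(\gamma)\ne0$, and it has total mass $1$ by (7). But the second bound in (5) gives $|\int\theta\,d\lambda|\le C\|\psi\theta\|_p$ for smooth $\theta$. So $\lambda$ is absolutely continuous, a contradiction.

*Both cases, $p=\infty$.* Put $|g|_\alpha=\sup_h|h|^{-\alpha}\|\Delta_h^2g\|_\infty$. For $g\in C^\infty_c$ and all sufficiently small $\rho_k$, we have $\|g_k\|_{B^\alpha_{\infty\infty}}\le C(\|g\|_\infty+\rho_k^{-\alpha}|g|_\alpha)$, with $C$ independent of $g$. Since $|T_{ik}|\ge c$, (3) and (7) give
$$|g(\gamma(x))-g(\gamma(x'))|\le C|g|_\alpha|x-x'|^\beta$$
for all $g\in C_c^\infty$ and all $x,x'$ outside a fixed null set.

In Case D, take a bump of radius $|\gamma(x)-\gamma(x')|$ centred at $\gamma(x)$. This gives $|\gamma(x)-\gamma(x')|\le C|x-x'|^{\beta/\alpha}$. Since $\beta/\alpha>1$, the map $\gamma$ is constant.

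In Case E, let $\ell$ be a coordinate function and take $g=J^{-1}\sum_{l=J+1}^{2J}\ell\chi^l$. The second differences of $\ell\chi^l$ are $O(\min(2^l,2^{-l}|h|^2))$, so $|g|_1\le C/J$. Also $g=\ell$ on $B(0,2^J)$. Letting $J\to\infty$ shows again that $\gamma$ is constant.

Both conclusions contradict Step 6. ∎

### Proof of Theorem 2

We first record a *packing* device. Take $\vartheta\in C_c^\infty(\mathbb R^d)$ whose squared integer translates sum to $1$. Given a fixed number of periodic functions, multiply each by $\vartheta$, shrink and translate the products into disjoint subcubes of $(0,1)^d$, and add. For a left inverse, undo the changes of variable, multiply by $\vartheta$ and periodize. Both maps are bounded in the uniform norm and in all the Besov norms used here.

Suppose an isomorphism as in the theorem exists. By symmetry let $m<n$. By the closed graph theorem it is also an isomorphism of the two Hölder spaces. The unit ball of $B^\sigma_{\infty\infty}([0,1]^d)$ has $\eta$-entropy of order $\eta^{-d/\sigma}$ in the uniform norm [KT–1959]. Hence $\sigma/n=\sigma'/m$. By real interpolation, we have an isomorphism of $B^{nt}_{\infty\infty}$ onto $B^{mt}_{\infty\infty}$ for all small $t>0$.

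Use packing in dimension $n$ and even periodic extension in dimension $m$. We obtain bounded linear maps $E:C(\mathbb T^n)\to C(\mathbb T^m)$ and $D:C(\mathbb T^m)\to C(\mathbb T^n)$ with $DE=\mathrm{id}$. They are bounded in $\|\cdot\|_{t,\infty}$ for all small $t>0$.

Now repeat Case D with $p=\infty$, $T=D$ and a small $\beta$. The proof of (2) needs only two distinct values of $t$, so (2) holds for every large $N$. The first inequality in (3) is among our bounds, and the other two follow from boundedness in the uniform norm. Steps 3–7 use nothing else. Since $\|T\|$ is fixed, $\varepsilon\to0$, and we reach a contradiction. ∎

### Proof of Theorem 3

**Part (iii).** We have $|c_k(f)|\le C\|f\|_\infty$, and $\|\sum_{k\le N}c_k\psi_k\|_\infty\le C\log N\,\max|c_k|$. So Example 1 proves (iii).

**Truncation.** For the other parts it suffices to construct linear operators $\mathcal E,\mathcal D$, independent of $N$, with the following properties:

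- $\mathcal{DE}=\mathrm{id}$, and $\mathcal E$ is bounded in $L_\infty$;
- both are bounded in $\|\cdot\|_{t,p}$ for $t$ in a neighbourhood of $[t_0,t_1]$;
- $\mathcal D$ is bounded in $\|\cdot\|_{-\eta,\infty}$ for small $\eta>0$.

Indeed, put $Z=P_N\mathcal D(\mathrm{id}-P_M)\mathcal E$ on $V^n_N$. For $t=t_0,t_1$ and small $\eta$,
$$\|Zf\|_{t,p}\le CN^\eta\|(\mathrm{id}-P_M)\mathcal Ef\|_{t-\eta,p}\le C(N/M)^\eta\|f\|_{t,p},$$
$$\|Zf\|_\infty\le CN^\eta\|(\mathrm{id}-P_M)\mathcal Ef\|_{-\eta,\infty}\le C(N/M)^\eta\|f\|_\infty .$$
Let $M$ be a large fixed multiple of $N$. Then $E=P_M\mathcal E$ and $D=(\mathrm{id}-Z)^{-1}P_N\mathcal D$ form a $K$-reduction, with $\operatorname{Lip}E\le C$ and $\operatorname{Lip}D\le C\|P_N\mathcal D\|_{L_\infty\to L_\infty}$.

**Part (i).** Let $\mathbb E_j$ denote averaging over dyadic cubes of side $2^{-j}$, with $\mathbb E_{-1}=0$. For $1<p\le\infty$ and $1/p-1<\sigma<1/p$, the norm of $B^\sigma_{pp}$ is equivalent to the $\ell_p$-norm of $2^{j\sigma}\|(\mathbb E_j-\mathbb E_{j-1})f\|_p$ [T–2010, Chapter 2].

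Group the levels in blocks of $m$ on $\mathbb T^n$ and in blocks of $n$ on $\mathbb T^m$. Composition with the map $\zeta$ of Example 2 matches these blocks isometrically. It is therefore an isomorphism for $\|\cdot\|_{t,p}$ whenever $1/p-1<nt<1/p$, including $p=\infty$. It is also an isometry of $L_\infty$. Truncation gives (i).

**Part (ii).** We use Example 3.

*Self-similarity and measure.* Divide $\mathbb T$ into $2^{d+1+nl}$ equal intervals. On each interval, $\Gamma$ equals $\sum_{j\le l}2^{-mj}a_j$, with $a_j\in A$, plus $2^{-ml}$ times one of $2^{d+1}$ fixed curves. Every word $(a_1,\dots,a_l)$ occurs equally often. Since $\Gamma$ is continuous, it follows that $\Gamma$ and $H$ are Hölder continuous of order $m/n$. Call the $m$-fold products of these intervals *cells of order $l$*.

The $2^{mn}$ points $\Pi(\mathbf a)-(\frac12,\dots,\frac12)$, $\mathbf a\in A^m$, form a complete residue system of $\mathbb Z^n$ modulo $2^m$. Indeed, the first $m$ residues determine the odd numbers $u_j$. Two distinct choices of the $c_j\in\{\pm u_j\}^{n-m}$ then give points which differ, in some coordinate, by $\sum2^{j-1}u_j\epsilon_j$, with $\epsilon_j\in\{0,\pm1\}$ not all zero. The first nonzero term shows that this is not divisible by $2^m$.

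Consequently, on a cell of order $l$ rescaled to $[0,1]^m$,

$$H=2^{-ml}(v+H_\tau)\pmod{\mathbb Z^n}. \tag{8}$$

Here $H_\tau:[0,1]^m\to\mathbb R^n$ belongs to a fixed finite family, all of whose members occur for $l=0$. The vector $v\in\mathbb Z^n$ takes every residue modulo $2^{ml}$ equally often. Letting $l\to\infty$ shows that $H$ preserves measure. In particular it is onto.

It follows that the image of Lebesgue measure under $H_\tau$ has a bounded density $w_\tau$. Put $Y_\tau=H_\tau([0,1]^m)$. By Hölder continuity, a small ball of radius $h$ centred in $Y_\tau$ has a preimage of measure at least $ch^n$. So $w_\tau\ge c$ almost everywhere on $Y_\tau$.

*Regularity of the densities.* Consider the span of the restrictions to $[0,1)^n$ of the integer translates of the $w_\tau$. This space is finite-dimensional. By (8) it is invariant under restriction to a dyadic cube of side $2^{-m}$ followed by rescaling. By finite dimensionality, for some $l_0$ all its members satisfy $\|u-\mathbb E_{ml_0}u\|_1\le\frac12\|u-\mathbb E_0u\|_1$. Iteration shows that $\|u-\mathbb E_ju\|_1$ decays geometrically. Hence, for some $\eta>0$,

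$$\|w_\tau(\cdot+h)-w_\tau\|_1\le C|h|^\eta. \tag{9}$$

*The decoder.* The boundaries of the compact sets $Y_\tau$ are nowhere dense. Choose an open ball $B$ such that $B+\mathbb Z^n$ misses all of them. Since $H$ is onto, each ball $2^{-ml}(v+B)$, $v\in\mathbb Z^n$, meets the image of a cell of order $l$. By (8) it is then contained in that image.

As $Q$ is odd, multiplication by $2^{ml}$ permutes the shifts $z$. So, for $Q$ large, every set of diameter at most $c2^{-ml}$ lies in $z+H(I)$ for some shift $z$ and some cell $I$ of order $l$.

Apply this to $\operatorname{supp}\psi_i$. We get $z_i$ and a cell $I_i$ with $|I_i|\asymp1/i$, and each cell is used boundedly often. For finitely many coarse indices take $I_i=\mathbb T^m$. Dividing $\psi_i$ by the density of the image measure, which is bounded below on its support, gives uniformly bounded functions $\omega_i$ such that
$$c_i(f)=\frac1{|I_i|}\int_{I_i}f(H(y)+z_i)\,\omega_i(y)\,dy .$$
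Taking $f=1$ shows that $\omega_i$ has mean zero for $i>1$. Define
$$\mathcal Ef=\big(f(H+z)\big)_z,\qquad\mathcal D\big((g^z)_z\big)=\sum_i\Big(\frac1{|I_i|}\int_{I_i}g^{z_i}\omega_i\Big)\psi_i .$$
Packing turns the tuples into single functions. Clearly $\mathcal{DE}=\mathrm{id}$, the operator $\mathcal E$ is bounded in $L_\infty$, and $\|P_N\mathcal D\|_{L_\infty\to L_\infty}\le C\log N$.

*Positive smoothness.* Let $0<nt<1$. Since $H$ preserves measure and $|H(y)-H(y')|^n\le C|y-y'|^m$,

$$\iint\frac{|f(H(y))-f(H(y'))|^p}{|y-y'|^{m(1+tp)}}\,dy\,dy'\le C\iint\frac{|f(x)-f(x')|^p}{|x-x'|^{n(1+tp)}}\,dx\,dx'. \tag{10}$$

This bounds $\mathcal E$ in $\|\cdot\|_{t,p}$. For $\mathcal D$, the vanishing means give
$$\sum_{i>1}i^{tp-1}|c_i(\mathcal Dg)|^p\le C\sum_z\sum_I|I|^{-1-tp}\iint_{I\times I}|g^z(y)-g^z(y')|^p\le C\sum_z\|g^z\|^p_{B^{mt}_{pp}} .$$
For $p=\infty$ both bounds follow directly from the Hölder conditions.

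*Negative smoothness.* Let $\mathcal T$ be $\mathcal E$ or $\mathcal D$. Let $W_v$ be the projection onto the wavelet level whose cubes have volume $v$. We claim that, for some $\eta'>0$,

$$\|W_v\mathcal TW_{v'}\|_{L_\infty\to L_\infty}\le C(v'/v)^{\eta'}\qquad(v'\le v). \tag{11}$$

Because wavelets have mean zero, a function satisfying (9) has integral $O(h^\eta\|f\|_\infty)$ against any single-level expansion $f$ with cubes of side $h$.

For $\mathcal E$, this and (8) show that, if $f=W_{v'}f$, the mean of $f(H+z)$ over a cell $I$ is $O((v'/|I|)^{\eta/n}\|f\|_\infty)$. Replace each output wavelet by its averages on cells with $|I|\asymp\sqrt{vv'}$. The uniform error is $O((|I|/v)^{1/m})$, and (11) follows.

For $\mathcal D$, the rescaled function $\omega_i$ is $(\phi/\max(w_\tau,c))\circ H_\tau$, where $\phi$ is uniformly Lipschitz and supported in $Y_\tau$. By (9) and the argument for (10) with $p=1$, its extension by zero satisfies (9) uniformly, with a smaller exponent. The finitely many coarse $\omega_i$ are Hölder continuous. This proves (11).

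The blocks $W_v\mathcal TW_{v'}$ are also uniformly bounded in $L_1$. By interpolation their norms in $L_p$ are $O((v'/v)^{\eta'/p'})$ for $v'\le v$. For $v'>v$ they are $O((v/v')^{t})$ for every $0<t<1/n$, by the bounds for positive smoothness.

Summing the blocks shows that $\mathcal E$ and $\mathcal D$ are bounded in $\|\cdot\|_{t,p}$ for $-\eta'/p'<t<1/n$, for every $1<p\le\infty$. If $s_0<n\eta'/p'$, truncation gives (ii). ∎

### Proof of Corollary 1

Combine Theorems 1 and 3 with the inequality $\operatorname{Lip}E\cdot\operatorname{Lip}D\ge1$, which follows from $D\circ E=\mathrm{id}$. ∎

## 6 Concluding remarks

When at least one derivative has to be preserved, plain index mapping already has the optimal order of distortion. Neither additional width nor a deep nonlinear encoder and decoder can improve that order, as long as they are uniformly Lipschitz in the Besov norms. Below one derivative, space-filling surfaces remove one logarithm. The second can be removed only for $s<1/p$.

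The constant in Theorem 1 comes from a compactness argument, so the proof does not give its dependence on $K$. We have also not treated $p\le1$, or the largest negative smoothness allowed in Theorem 3(ii).
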